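# Instance-Optimal Regret in Combinatorial Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial cascading bandit, an agent selects a feasible tuple of items, is rewarded if none of them fails, and sees only the first failure. Known logarithmic regret bounds are sums of inverse gaps, multiplied by a factor that grows with the tuple length $K$. We give an anytime algorithm whose $n$-step regret is at most $c^*\log n+O((L/\Delta)^7\log^{6/7}n)$, where $L$ is the number of items, $\Delta$ is the smallest gap, and $c^*$ is the best coefficient that a consistent algorithm can attain on the given instance. The feasible set is arbitrary, weights may equal $0$ or $1$, and observation probabilities may be arbitrarily small. We prove that $c^*$ never exceeds the Lai–Robbins constant of a Bernoulli bandit with one arm per suboptimal item. At every horizon, the same algorithm also satisfies a gap-dependent bound with no dependence on $K$, in which the optimal reward $f^*$ enters as $f^*(1-f^*)$ rather than $1/f^*$.

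## 1 Introduction

A packet arrives only if every link on its route works, and the sender of a lost packet may learn only where it was lost. Kveton et al. [1] modeled such problems as *combinatorial cascading bandits*. In the notation of Section 2.1, their main theorem is
$$R(n)\le \frac{K}{f^*}\sum_{e\in\tilde E}\frac{4272}{\Delta_{e,\min}}\log n+\frac{\pi^2}{3}L .$$
They left open a lower bound and the role of $f^*$. Wang and Chen [2] removed the factor $1/f^*$, and Liu et al. [3] reduced the factor $K$ to $\log K$ at best.

Finding the true regret is difficult for two reasons. First, the gap of a tuple must be divided among items that have very different variances and observation probabilities, without paying for their number. Second, the optimal exploration rates solve a program that is badly conditioned when an item is rarely observed or almost never fails. General instance-optimal methods [4, 5, 6] rely on regularity conditions to control such effects.

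Our contributions are as follows. In Section 2, we present an index policy, `MonoCascade`, and an algorithm built on it, `OptCascade`. In Section 3.1, we bound the regret of `OptCascade`. Its coefficient of $\log n$ is a quantity $c^*$ that satisfies
$$c^*\le\sum_{e\in\tilde E}\frac{\Delta_{e,\min}}{\mathrm{kl}(f^*-\Delta_{e,\min},f^*)},$$
and the remainder is polynomial in $L/\Delta$. We also prove gap-dependent and gap-free bounds that involve $K$ in no term. In Section 3.2, we show that $c^*$ cannot be improved on any instance.

## 2 Combinatorial Cascading Bandits

We describe the model and then the two layers of our algorithm. The letter $C$ denotes universal constants, which may change from line to line. We write $\mathrm{kl}$ for the Bernoulli relative entropy. Since $\mathrm{kl}(a,b)=\int_a^b\frac{y-a}{y(1-y)}\,dy$,
$$\mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2\max\{y(1-y):y\text{ between }a\text{ and }b\}}.\tag{1}$$

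### 2.1 Setting

The ground set is $E=\{1,\dots,L\}$. The feasible set $\Theta$ covers $E$ and consists of tuples of at most $K$ distinct items, called *solutions*. We write $A\equiv B$ when two solutions contain the same items. In every step, each item $e$ independently receives a Bernoulli weight with unknown mean $w_e\in[0,1]$. The agent plays $A_t\in\Theta$ and observes the position of its first zero weight. If there is none, the agent earns reward one.

For $u\in[0,1]^E$, let $f(A,u)=\prod_{e\in A}u_e$. Let $p_A(e,u)$ be the product of $u$ over the items that precede $e$ in $A$, with $p_A(e,u)=0$ for $e\notin A$. Then $p_A(e):=p_A(e,w)$ is the probability of observing $e$ when $A$ is played.

Let $A^*$ maximize $f(\cdot,w)$, and define
$$f^*=f(A^*,w),\qquad v=f^*(1-f^*),\qquad \Delta_A=f^*-f(A,w),\qquad R(n)=\mathbb E\sum_{t=1}^n\Delta_{A_t}.$$
As in [1], we assume that $f^*>0$ and that $A^*$ is unique as a set. We also assume that some solution is suboptimal. Let $\tilde E=E\setminus A^*$, let $\Delta_{e,\min}=\min_{A\ni e}\Delta_A$ for $e\in\tilde E$, and let $\Delta=\min_{A\not\equiv A^*}\Delta_A$.

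Let $P_A^u$ be the law of the feedback from $A$ under means $u$. The chain rule and an item-by-item coupling give, for any two mean vectors,
$$D_A(u,u'):=\mathrm{KL}(P_A^u,P_A^{u'})=\sum_e p_A(e,u)\,\mathrm{kl}(u_e,u'_e),\qquad \mathrm{TV}(P_A^u,P_A^{u'})\le\sum_e p_A(e,u)\,|u_e-u'_e|.\tag{2}$$
The *confusing* mean vectors are
$$\Lambda=\Big\{u:\ u=w\text{ on }A^*,\ \ 0<u<1\text{ on }\tilde E,\ \ \max_{A\in\Theta}f(A,u)>f^*\Big\}.$$
The Graves–Lai constant [4] of the instance is
$$c^*=\inf\Big\{\sum_A\eta_A\Delta_A:\ \eta\ge0,\ \ \sum_A\eta_AD_A(w,u)\ge1\text{ for all }u\in\Lambda\Big\}.\tag{3}$$

### 2.2 `MonoCascade` Algorithm

Let $T_t(e)$ count the observations of $e$ in $t$ steps, and let $\hat w_{e,s}$ be the mean of the first $s$ of them. Let $\beta_t$ be the smallest power of two that is at least $3\log(t+1)$. At time $t$, `MonoCascade` computes
$$U_t(e)=\min_{1\le s\le T_{t-1}(e)}\ \max\{y\in[0,1]:s\,\mathrm{kl}(\hat w_{e,s},y)\le\beta_t\},$$
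with $U_t(e)=1$ for an unobserved item, and plays $A_t\in\arg\max_{A\in\Theta}f(A,U_t)$.

This is the selection rule of [1] with a running minimum of KL-UCB indices [7]. It needs one linear optimization over $\Theta$ per step, with weights $\log U_t(e)$. Our analysis uses the fact that $U_t$ cannot increase while $\beta_t$ is constant.

### 2.3 `OptCascade` Algorithm

The procedure `Certify`$(k)$ either aborts or returns a solution that it claims is optimal. It uses only observations made during the call. Let $\gamma=2^{-k/8}$ and $\Gamma=\{i2^{-k}:0<i<2^k\}^E$. For $u\in[0,1]^E$, obtain $[u]\in\Gamma$ by rounding each coordinate toward $1/2$.

**`Certify`$(k)$.** Abort at once if $k<(100L)^5$.

1. *Estimate.* For $k^5$ steps, play a maximizer of $\sum_e p_A(e,\min\{\hat w+r,1\})\,r_e$. Here $\hat w_e$ is the mean of the $T_e$ observations of $e$ so far and $r_e=\min\{1,\sqrt{k/T_e}\}$, with $\hat w_e=0$ and $r_e=1$ if $T_e=0$. Then replace $\hat w$ by $[\hat w]$. Let $\hat A$ maximize $f(\cdot,\hat w)$, and put $\hat\Delta_A=f(\hat A,\hat w)-f(A,\hat w)$ and $\hat\Delta=\min_{A\not\equiv\hat A}\hat\Delta_A$. Abort if $\hat\Delta<100Lk^{-1/5}$.

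2. *Refine.* Play $\hat A$ for $2^k$ steps. Abort if one of its items is observed fewer than $2^{k/2}$ times in these steps. Otherwise let $\tilde w_e$, for $e\in\hat A$, be the empirical means from these steps.

3. *Plan.* Let $\hat\Lambda$ consist of the $u\in\Gamma$ such that $|u_e-\tilde w_e|\le\gamma$ on $\hat A$ and $f(A,u)\ge f(\hat A,u)-\gamma$ for some $A\not\equiv\hat A$. With $M=\lceil8L/\hat\Delta^2\rceil$, solve
$$\min_{\eta\ge0}\sum_A\eta_A\hat\Delta_A\quad\text{subject to}\quad\sum_A\eta_A=M,\qquad\sum_A\eta_AD_A(\hat w,u)\ge1\ \text{ for all }u\in\hat\Lambda .$$
Abort if this program is infeasible.

4. *Test.* Let $\xi=ML^3/k$ and $m=(1+30\xi)Mk^6$. Play $m$ independent draws $B_i\sim\eta/M$, with feedback $O_i$. Put $\ell_u(B,O)=\log(P_B^{\hat w}(O)/P_B^u(O))$. Return $\hat A$ if $\sum_i\ell_u(B_i,O_i)\ge k^6+1$ for all $u\in\hat\Lambda$, and abort otherwise.

**`OptCascade`.** In epoch $k=1,2,\dots$, call `Certify`$(k)$ and then make $n_k=\lceil\exp((k-1)^7/7)\rceil$ further plays. If the calls with indices $k^{5/6}\le i\le k$ all returned the same set of items, *commit* to the last returned solution for these plays. Otherwise give these plays to a single copy of `MonoCascade`, which keeps its own clock and its own observations.

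`OptCascade` needs neither the horizon nor any parameter of the weights. A call that does not abort at once has $L^5\le k$. It can therefore enumerate $\Theta$ by membership tests, and solve its linear program of rank at most $L+1$ by vertex enumeration, in $2^{O(k^2)}=O(n_{k-1})$ operations on real numbers. The amortized overhead on top of `MonoCascade` is constant per step.

## 3 Analysis

Section 3.1 contains the upper bounds and Section 3.2 the lower bound. Section 3.3 compares them with earlier results.

### 3.1 Upper Bounds

**Theorem 1.** *For every $n\ge2$, the regret of `OptCascade` satisfies*
$$R(n)\le c^*\log n+C\,(L/\Delta)^7\log^{6/7}n,\qquad\text{where}\qquad c^*\le H:=\sum_{e\in\tilde E}\frac{\Delta_{e,\min}}{\mathrm{kl}(f^*-\Delta_{e,\min},f^*)} .$$

*Proof.* Appendix A gives the full argument. It rests on three lemmas, which are proved in Appendix D. The first shows that one well-chosen solution per item provides enough information.

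**Lemma 1.** $\displaystyle c^*\le H\le\sum_{e\in\tilde E}\min\Big\{\frac1{2\Delta_{e,\min}},\ \frac{2v}{\Delta_{e,\min}}+2\Big\}$.

To analyze `MonoCascade`, we divide the gap of a tuple among its items. Let $\sigma_e=w_e(1-w_e)$. For $u_e\ge w_e$, let $z_e=\min\{1,(u_e-w_e)/\sigma_e\}$, with $z_e=0$ if $\sigma_e=0$. The *charge* of $e$ is
$$\phi_\epsilon(e,u)=\sigma_ez_e\min\{1,z_e^2/\epsilon^2\}.$$
It is nondecreasing in $u_e$ and nonincreasing in $\epsilon$. Its cubic decay makes it summable over the observations of $e$.

**Lemma 2.** *Let $B$ be a tuple, $0<\epsilon\le1/2$, and $u\in[0,1]^E$ with $w\le u\le2w$ on $B$. Put $h=f(B,u)$. If $h-f(B,w)\ge8\epsilon h(1-h)$, then*
$$h-f(B,w)\le4\sum_{e\in B}p_B(e)\,\phi_\epsilon(e,u).$$

An item whose index exceeds twice its mean falls outside Lemma 2. We handle it with the monotonicity of the indices.

Finally, `Certify` must reject a larger set of alternatives than $\Lambda$. Near the boundary of $[0,1]^E$, the cost of this enlargement vanishes only logarithmically in its width. We make the width exponentially small, which is affordable because playing $A^*$ is free.

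**Lemma 3.** *Let $k\ge(50L/\Delta)^5$ and $\gamma=2^{-k/8}$. Let $\Lambda_k$ consist of the $u\in(0,1)^E$ such that $|u_e-w_e|\le2\gamma$ on $A^*$ and $f(A,u)\ge f(A^*,u)-\gamma$ for some $A\not\equiv A^*$. There is $\eta\ge0$ with*
$$\sum_A\eta_A\le\frac L{\Delta^2},\qquad\sum_A\eta_A\Delta_A\le c^*+\frac{41L}{\Delta k},\qquad\sum_A\eta_AD_A(w,u)\ge1-\frac1k\ \text{ for all }u\in\Lambda_k .$$

As a result, call $k$ costs about $c^*k^6$ and errs with probability at most $e^{-k^6}$. The calls are independent, so their error probabilities multiply while their costs add. ∎

The next two bounds are informative at short horizons as well. They also hold for `MonoCascade` alone.

**Theorem 2.** *For every $n\ge2$, the regret of `OptCascade` satisfies*
$$R(n)\le C\Big(\sum_{e\in\tilde E}\frac{f^*(1-f^*)}{\Delta_{e,\min}}+L\Big)\log n .$$

**Theorem 3.** *For every $n\ge2$, the regret of `OptCascade` satisfies*
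$$R(n)\le C\sqrt{f^*(1-f^*)\,Ln\log n}+CL\log n .$$

*Proof.* Both are proved in Appendix B. The abort rule in step 1 keeps `Certify` from spending much before its estimates are accurate. ∎

### 3.2 Lower Bound

Call an algorithm *consistent* on $(E,\Theta)$ if its regret is $o(n^a)$ for every $a>0$ and every vector of means. The following bound specializes the argument of [4, 8] to our model.

**Theorem 4.** *Every consistent algorithm satisfies $\liminf_{n\to\infty}R(n)/\log n\ge c^*$.*

*Proof.* See Appendix C. ∎

### 3.3 Discussion

`OptCascade` is consistent (Appendix B). Theorems 1 and 4 therefore give $R(n)/\log n\to c^*$ on every instance of Section 2.1.

The sum $H$ is the best possible coefficient that depends only on $K$, $f^*$ and the item gaps. To see this, let all solutions start with the same $K-1$ items of mean one and end in distinct items, with means $f^*\in(0,1)$ and $f^*-\Delta_{e,\min}$. Raising a single last item just above $f^*$ in (3) shows that $c^*=H$. Since $\mathrm{kl}(f^*-d,f^*)\le d^2/v$, this example also shows that Theorem 2 is tight up to a constant when $K\le L/2$ and the gaps are at most $v$. This settles the role of $f^*$: for small gaps, the correct factor is $f^*(1-f^*)$.

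Other instances are easier than their item gaps suggest. If $\Theta$ consists of disjoint tuples of length $K$, then $\eta_A=1/\mathrm{kl}(f(A,w),f^*)$ on the suboptimal tuples is feasible in (3) by data processing. Hence $c^*\le H/K$, which is smaller than the coefficient in [1] by a factor of order at least $K^2/f^*$.

The leading term of Theorem 2 removes the remaining logarithms of $K$ from the bounds of [3] and gains the factor $f^*(1-f^*)$. The constants and the exponents in Theorem 1 are not optimized. `Certify` is a theoretical device that acts only at enormous horizons, and until then `OptCascade` coincides with `MonoCascade`.

## 4 Related Work

The closest bounds for our problem are those of [1, 2, 3]. Cascading bandits with unconstrained lists were introduced in [9, 10], and Combes et al. [10] obtained asymptotically optimal regret for ranking. Variance-aware indices were used to reduce the dependence on $K$ in [3, 11, 12]. Recent reductions for monotone stochastic optimization [13, 14] give $O(\sqrt{Ln}\log^{3/2}n)$ leading terms. Theorem 3 sharpens this rate for our model. For $K=1$, bounds of the form in Theorem 3 are known [15].

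Our analysis of `MonoCascade` borrows the use of prefixes from [1] and the weighting of errors by observation probabilities from [2]. Discarding small errors is related to reverse amortization [2] and clipping [16]. The position-dependent threshold in Lemma 2 and the monotonicity argument in Appendix A.1 are what remove the remaining logarithms.

The scheme of estimating, solving the allocation program, testing, and falling back on an index policy is due to earlier work, notably Lattimore and Szepesvári [17] and Dong and Ma [5]. Step 1 of `Certify` is a form of reward-free exploration [18]. The general methods of [4, 5, 6] attain the Graves–Lai constant under regularity conditions, either asymptotically or with remainders governed by complexity measures of the model class. Cuvelier et al. [19] treat linear semi-bandits. What we add is a remainder polynomial in $L/\Delta$ alone on the whole cube $[0,1]^E$, the simultaneous guarantee of Theorem 2, and the sharp bound $c^*\le H$.

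## 5 Conclusions

We give one algorithm for combinatorial cascading bandits that attains the optimal coefficient of $\log n$ on each instance and has a bound free of $K$ at each horizon. Our results concern the conjunctive objective with independent weights. We do not treat the disjunctive variant of [1]. The optimal second-order term remains open, as does attaining $c^*$ with a practical algorithm.

## A Proof of Theorem 1

The proof has five parts. Appendix A.1 bounds the regret of `MonoCascade`, Appendices A.2–A.4 analyze one call of `Certify`, and Appendix A.5 sums over the epochs. Throughout, $x=L/\Delta\ge1$. By Lemma 1, $c^*\le x/2$.

### A.1 Regret of `MonoCascade`

Let $R_0(n)$ be the regret of `MonoCascade` run alone. We prove that
$$R_0(n)\le C\Big(\sum_{e\in\tilde E}\frac v{\Delta_{e,\min}}+L\Big)\log(n+1).\tag{4}$$

**Confidence intervals.** Call step $t$ *good* if $s\,\mathrm{kl}(\hat w_{e,s},w_e)\le\beta_t$ for all $e$ and all $1\le s\le T_{t-1}(e)$. This is determined before step $t$. By the Chernoff bound, it fails with probability at most $2Lte^{-\beta_t}\le2L/(t+1)^2$. The steps that are not good thus cost at most $2L$ in total.

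In a good step, $U_t\ge w$, and so $f(A_t,U_t)\ge f^*$. Fix $e$, and put $s=T_{t-1}(e)$ and $\delta=U_t(e)-w_e$. If $s\ge1$, both $w_e$ and $U_t(e)$ lie in the interval $\{y:s\,\mathrm{kl}(\hat w_{e,s},y)\le\beta_t\}$. Their midpoint separates $\hat w_{e,s}$ from one of them, say $y$. Hence $s\,\mathrm{kl}(w_e+\delta/2,y)\le\beta_t$, and (1) gives
$$s\delta^2\le8\beta_t(\sigma_e+\delta).\tag{5}$$
This is trivial for $s=0$. Considering $\delta\le\sigma_e$ and $\delta>\sigma_e$ separately, we obtain $s\sigma_ez_e^2\le16\beta_n$, where $z_e$ is evaluated at $U_t$.

Given the past, $e$ is observed with probability $p_{A_t}(e)$, and each observation increases $s$ by one. For $\sigma_e>0$, $a=16\beta_n/\sigma_e$ and $\epsilon\le1/2$, it follows that
$$\mathbb E\sum_{t\le n\text{ good}}p_{A_t}(e)\,\phi_\epsilon(e,U_t)\le\sigma_e+\sigma_e\int_0^\infty\min\Big\{\sqrt{a/s},\frac{(a/s)^{3/2}}{\epsilon^2}\Big\}\,ds=\sigma_e+\frac{64\beta_n}\epsilon\le\frac{65\beta_n}\epsilon .\tag{6}$$
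For $\sigma_e=0$, the left side vanishes.

**Small gaps.** Consider a good step with $0<\Delta_{A_t}\le f^*/2$. Cancel the common items in $f(A_t,U_t)\ge f(A^*,U_t)$ to get $f(A_t\setminus A^*,U_t)\ge f(A^*\setminus A_t,w)$. The vector equal to $w$ on $A^*$ and to $U_t$ elsewhere therefore gives $A_t$ a value of at least $f^*$. Move this vector toward $w$ until it reaches a point $u$ with $f(A_t,u)=f^*$.

Since $u\ge w$ and $0<f^*\le2f(A_t,w)$, we have $u\le2w$ on $A_t$. By Lemma 2,
$$\Delta_{A_t}\le4\sum_{e\in\tilde E}p_{A_t}(e)\,\phi_\epsilon(e,U_t)\qquad\text{whenever }0<\epsilon\le\min\{1/2,\Delta_{A_t}/(8v)\}.\tag{7}$$
Take the largest such $\epsilon$. In the term of $e\in A_t$, we may lower it to $\min\{1/2,\Delta_{e,\min}/(8v)\}$. By (6), these steps cost at most $260\beta_n\sum_{e\in\tilde E}(2+8v/\Delta_{e,\min})$.

**Large gaps.** Consider a good step with $\Delta_{A_t}>f^*/2$, so that $f(A_t,U_t)>2f(A_t,w)$. Let $B$ be the shortest prefix of $A_t$ with $f(B,U_t)>2f(B,w)$, and let $e$ be its last item. By minimality,
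$$0<p_{A_t}(e,U_t)\le2p_{A_t}(e).\tag{8}$$
If $U_t(e)>2w_e$, say that $e$ *blocks* step $t$.

Otherwise $U_t\le2w$ on all of $B$, by (8) and $U_t\ge w$. Put $h=f(B,U_t)\ge f^*$. Then $h-f(B,w)>h/2$, and Lemma 2 with $\epsilon=1/16$ gives
$$\Delta_{A_t}\le h\le8\sum_{e'}p_{A_t}(e')\,\phi_{1/16}(e',U_t).$$
By (6), the unblocked steps cost at most $CL\beta_n$.

**Blocked steps.** Fix an item $e$ and a level $\beta$. Let $I$ be the set of steps $t\le n$ with $\beta_t=\beta$ that $e$ blocks. Suppose that $I$ is nonempty, and let $\tau=\max I$. For $t\in I$, both $A_t$ and $A_\tau$ contain $e$. Using (8), the choice of $A_t$, and $U_t\ge U_\tau$ in turn,
$$2p_{A_t}(e)\ge f(A_t\setminus\{e\},U_t)\ge f(A_\tau\setminus\{e\},U_t)\ge f(A_\tau\setminus\{e\},U_\tau)\ge\frac{f^*}{U_\tau(e)} .$$

Let $Y_t=\sum_{i\le t}p_{A_i}(e)-2T_t(e)$ and $Z=\sup_{t\ge0}Y_t$. The process $\exp(Y_t/2)$ is a supermartingale, because $1-\exp(-1)\ge1/2$. Ville's inequality gives $\mathbb EZ\le2$.

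At time $\tau$, we have $\delta>w_e\ge\sigma_e$ and $\delta>U_\tau(e)/2$. So (5) gives $T_{\tau-1}(e)U_\tau(e)\le32\beta$. Therefore
$$\sum_{t\in I}\Delta_{A_t}\le f^*|I|\le2U_\tau(e)\sum_{t\le\tau}p_{A_t}(e)\le2U_\tau(e)\big(2T_{\tau-1}(e)+2+Z\big)\le128\beta+4+2Z .$$
The levels are powers of two, so all blocked steps cost at most $CL\beta_n$ in expectation. Since $\beta_n\le6\log(n+1)$, this proves (4).

### A.2 Accuracy of the Estimates

In Appendices A.2–A.4, fix $k\ge(100L)^5\ge10^{10}$. Every comparison below between a power of $k$ and an exponential in $k$ holds in this range. If step 1 does not abort, then $\xi\le10^{-9}$, $M\le k$ and $m\le2k^7$. A call therefore lasts at most $2^{k+1}$ steps.

Put $\alpha=13L^2/k^2$. Let $\mathcal E_1$ be the event that the final estimate of step 1 satisfies $\mathrm{TV}(P_A^w,P_A^{\hat w})\le\alpha$ for all $A\in\Theta$. We claim that
$$\mathbb P(\mathcal E_1^c)\le3k^6e^{-2k}.\tag{9}$$

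By Hoeffding's inequality, $|\hat w-w|\le r$ throughout step 1, before rounding, except with probability $2Lk^5e^{-2k}$. Suppose this holds. Let $W_t(A)=\sum_ep_A(e)r_e$ at time $t$, and let $W_t^+(A)$ be the objective in step 1. By (2),
$$0\le p_A(e,\min\{\hat w+r,1\})-p_A(e)\le2W_t(A),$$
so $W_t\le W_t^+\le3LW_t$. The radii never increase. Hence the final value $W(A)$ satisfies $W(A)\le3LW_t(A_t)$ for every $A$ and $t$.

The quantity $W_t(A_t)$ is the conditional mean of the sum of the radii of the items observed at time $t$. Each such sum lies in $[0,L]$, and their total over $k^5$ steps is at most $L(1+2k^3)$. By the Azuma–Hoeffding inequality, $\sum_tW_t(A_t)\le4Lk^3$ except with probability $e^{-2k}$. Averaging over $t$ gives $W(A)\le12L^2/k^2$. Rounding adds at most $L2^{-k}$ to the bound in (2), which proves (9).

Let $\mathcal E_2$ be the event that the call aborts before step 3, or that $|\tilde w_e-w_e|\le\gamma/2$ on $\hat A$. In step 2, whether $e$ is observed depends only on the items before it. Given their number, the observations of $e$ are therefore independent Bernoulli variables with mean $w_e$. Hoeffding's inequality gives
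$$\mathbb P(\mathcal E_2^c)\le2L\exp(-2^{k/4}/2)\le\tfrac12e^{-k^6}.\tag{10}$$

### A.3 Wrong Certificates Are Rare

We show that
$$\mathbb P(\texttt{Certify}(k)\text{ returns a suboptimal solution})\le e^{-k^6}.\tag{11}$$
Condition on steps 1–3. Suppose that $\mathcal E_2$ holds, step 4 is reached, and $\hat A$ is suboptimal. Let $u=[w]$. Then $|u_e-\tilde w_e|\le\gamma$ on $\hat A$, and $f(A^*,u)\ge f(\hat A,u)-2L2^{-k}$. So $u\in\hat\Lambda$.

Rounding toward $1/2$ ensures that $u_e\ge(1-2^{1-k})w_e$ and $1-u_e\ge(1-2^{1-k})(1-w_e)$. Hence $P_B^u\ge(1-2^{1-k})^LP_B^w$ for every $B$, and
$$\mathbb E\exp\Big(\sum_i\ell_u(B_i,O_i)\Big)\le(1-2^{1-k})^{-Lm}\le1.1 .$$
By Markov's inequality, the test passes with probability at most $1.1e^{-k^6-1}\le\frac12e^{-k^6}$. Adding (10) proves (11).

### A.4 Correct Certificates Are Cheap and Likely

We show that
$$\mathbb E[\text{regret of }\texttt{Certify}(k)]\le c^*k^6\,\mathbf 1\{k\ge x^5\}+C\min\{x^5,k\}\,k^5,\tag{12}$$
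$$\mathbb P(\texttt{Certify}(k)\text{ returns some }A\equiv A^*)\ge1-e^{-k}\qquad\text{if }k\ge(200x)^5.\tag{13}$$

Suppose that $\mathcal E_1$ holds and step 1 does not abort. All estimated rewards are within $\alpha$ of the truth, and $\hat\Delta\ge4\alpha$. Hence $\hat A\equiv A^*$ and $|\hat\Delta_A-\Delta_A|\le2\alpha$ for all $A$. In particular, $\hat\Delta/2\le\Delta\le3\hat\Delta/2$, so
$$k\ge(50x)^5,\qquad2L/\Delta^2\le M\le19L/\Delta^2,\qquad\xi\le19x^4/k .\tag{14}$$
Step 2 then incurs no regret. Suppose also that step 3 is reached and $\mathcal E_2$ holds. Then $\hat\Lambda\subseteq\Lambda_k$.

**Comparing divergences.** Put $b=Lk$. Under any vector in $\Gamma$, every outcome has probability at least $e^{-b}$. So $|\ell_u|\le b$, and
$$\big|\mathbb E_{O\sim P_A^w}\,\ell_u(A,O)-D_A(\hat w,u)\big|\le2b\alpha=26L^3/k .\tag{15}$$
For $1\ge p\ge q\ge e^{-b}$, we have $p\log(p/q)\le(p-q)(b+1)$. Summing over outcomes gives $D_A(w,\hat w)\le(b+1)\alpha\le26L^3/k$. The expectation in (15) equals $D_A(w,u)-D_A(w,\hat w)$. Hence
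$$D_A(\hat w,u)\ge D_A(w,u)-52L^3/k\qquad\text{for all }u\in\Gamma .$$

**Cost of the plan.** The allocation $\eta'$ from Lemma 3 thus satisfies $\sum_A\eta'_AD_A(\hat w,u)\ge1-53x^4/k$ on $\hat\Lambda$. Multiply it by $1+106x^4/k\le2$. By (14), its mass is still at most $M$, and we put the remaining mass on $\hat A$. The result is feasible in step 3. The minimizer $\eta$ therefore satisfies
$$\sum_A\eta_A\Delta_A\le\Big(1+\frac{106x^4}k\Big)\Big(c^*+\frac{41x}k\Big)+4\alpha M\le c^*+\frac{Cx^5}k .$$
The conditional expected regret of step 4 is
$$(1+30\xi)k^6\sum_A\eta_A\Delta_A\le c^*k^6+Cx^5k^5 .$$
By (14), this cost arises only when $k\ge x^5$. Step 1 costs at most $k^5$. By (9) and (10), the complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $2^{k+1}\cdot4k^6e^{-2k}\le1$. This proves (12).

**Success of the test.** Let $k\ge(200x)^5$. On $\mathcal E_1$, we have $\hat\Delta\ge\Delta-2\alpha\ge\Delta/2$, so step 1 does not abort. Each item of $\hat A$ is observed in a play of step 2 with probability at least $f^*\ge\Delta\ge1/k$. By the Chernoff bound, step 2 aborts with probability at most $L\exp(-2^k/(8k))$. On $\mathcal E_2$, step 3 is feasible, as shown above.

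For $u\in\hat\Lambda$, (15) shows that the test statistic has conditional mean at least
$$m\Big(\frac1M-\frac{26L^3}k\Big)=(1+30\xi)(1-26\xi)k^6\ge k^6+1+2\xi k^6 .$$
By Hoeffding's inequality, it falls below $k^6+1$ with probability at most $\exp(-2\xi^2k^{12}/(mb^2))\le\exp(-L^4k^2)$. There are at most $2^{kL}$ vectors $u$. All these failure probabilities, together with (9) and (10), sum to less than $e^{-k}$. This proves (13).

Calls with $k<(100L)^5$ make no plays, so (11) and (12) hold for them too.

### A.5 Summing over Epochs

We may generate the weights for each call of `Certify`, and for `MonoCascade`, from separate independent sequences. An epoch that starts by time $n$ has index at most $\bar k=2+(7\log n)^{1/7}$. For $n\ge2$,
$$\sum_{k\le\bar k}k^6\le\frac{(\bar k+1)^7}7\le\log n+C\log^{6/7}n,\qquad\sum_{k\le\bar k}k^5\le C\log^{6/7}n .\tag{16}$$

**Calls of `Certify`.** By (12) and (16), they cost at most $c^*\log n+Cx^5\log^{6/7}n$.

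**Committed plays.** We have
$$\sum_{k^{5/6}\le i\le k}i^6\ge k^6+\frac{(k-1)^7-k^{35/6}}7\ge\frac{(k-1)^7}7+\frac67k^6 .$$
By (11) and independence, the committed plays of epoch $k$ have expected regret at most $2e^{-6k^6/7}$. Their total is at most $C$.

**Plays of `MonoCascade`.** Let $J$ be the last epoch without a commitment. By (13), an epoch $k\ge(200x)^6$ fails to commit with probability at most $2\exp(-k^{5/6})$. Hence $\mathbb EJ\le Cx^6$.

`MonoCascade` makes at most $\nu=\min\{n,\sum_{k\le J}n_k\}$ plays, and $\nu$ is independent of its weights. Moreover,
$$\log(\nu+1)\le C\min\{\log n,J^7\}\le CJ\log^{6/7}n .$$
By (4), these plays cost at most $\mathbb ER_0(\nu)\le Cx\,\mathbb E\log(\nu+1)\le Cx^7\log^{6/7}n$.

Adding the three contributions proves the regret bound. Lemma 1 gives $c^*\le H$. ∎

## B Proofs of Theorems 2 and 3

As in Appendix A.5, committed plays cost at most $C$, and `MonoCascade` costs at most $R_0(n)$. By (12) and (16), the calls of `Certify` cost at most $C(c^*+1)\log n$. Lemma 1 and (4) now give Theorem 2.

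For Theorem 3, put $\epsilon=\min\{1/2,\sqrt{L\log n/(vn)}\}$. In Appendix A.1, the steps with $\Delta_{A_t}\le8\epsilon v$ cost at most $8\epsilon vn$. Apply (7) and (6) with this $\epsilon$ to the other small-gap steps, and keep the rest of the argument. This gives
$$R_0(n)\le8\epsilon vn+\frac{CL\log n}\epsilon\le C\sqrt{vLn\log n}+CL\log n .$$
By Lemma 1, $c^*\mathbf 1\{k\ge x^5\}\le2vk+2L$. So (12) bounds the cost of the calls by $Cv\log^{8/7}n+CL\log n$. Finally, $v\log^{8/7}n\le C\sqrt{vn\log n}$. ∎

These two proofs also cover ties for the optimum, with $\Delta_{e,\min}$ taken over suboptimal solutions only. Appendices A.1–A.3 are unchanged, and on $\mathcal E_1$ every call aborts in step 1, because $\hat\Delta\le2\alpha$. If $f^*=0$, the regret is zero. Thus `OptCascade` is consistent.

## C Proof of Theorem 4

Assume that the lower limit is finite. Let $N_A$ count the plays of $A$ in $n$ steps. Choose a subsequence that attains the lower limit and along which $\mathbb EN_A/\log n\to\eta_A$ for every suboptimal $A$.

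Fix $u\in\Lambda$, and let $F$ be the event that more than $n/2$ plays use the item set of $A^*$. This set is suboptimal under $u$, so consistency gives $\mathbb P_w(F^c)+\mathbb P_u(F)\le n^{-1+o(1)}$. The Bretagnolle–Huber inequality and the chain rule give
$$\mathbb P_w(F^c)+\mathbb P_u(F)\ge\tfrac12\exp\Big(-\sum_A\mathbb E_w[N_A]\,D_A(w,u)\Big).$$
Every $D_A(w,u)$ is finite, and it vanishes for $A\equiv A^*$. Hence $\sum_A\eta_AD_A(w,u)\ge1$. So $\eta$ is feasible in (3), and the lower limit equals $\sum_A\eta_A\Delta_A\ge c^*$. ∎

## D Technical Lemmas

**Proof of Lemma 1.** If $f^*=1$, then $\Lambda$ is empty and $c^*=H=0$. Otherwise put $d_A=\mathrm{kl}(f(A,w),f^*)$. For each $e\in\tilde E$, choose a solution $A_e\ni e$ that maximizes $p_A(e)/d_A$, and add mass $1/d_{A_e}$ to it. Call the resulting allocation $\eta$.

Let $u\in\Lambda$, and choose $A$ with $f(A,u)>f^*$. Then $A\not\equiv A^*$. By (2) and data processing,
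$$\sum_B\eta_BD_B(w,u)\ge\sum_{e\in A\setminus A^*}\frac{p_{A_e}(e)}{d_{A_e}}\,\mathrm{kl}(w_e,u_e)\ge\frac{D_A(w,u)}{d_A}\ge\frac{\mathrm{kl}(f(A,w),f(A,u))}{d_A}\ge1 .$$
So $\eta$ is feasible, and its cost is $\sum_{e\in\tilde E}\Delta_{A_e}/d_{A_e}$. By convexity, $d\mapsto d/\mathrm{kl}(f^*-d,f^*)$ is nonincreasing. The cost is therefore at most $H$. The last inequality follows from (1), because $y(1-y)\le\min\{1/4,v+d\}$ on $[f^*-d,f^*]$. ∎

**Proof of Lemma 2.** Number the items of $B$ in order. Put $p_i=p_B(i)$, $\delta_i=u_i-w_i$ and $V_i=\prod_{j>i}u_j$. Telescoping gives
$$h-f(B,w)=\sum_ip_i\delta_iV_i .$$
We have $\delta_i\le\min\{w_i,1-w_i\}\le2\sigma_i$, and hence $\delta_i\le2\sigma_iz_i$.

Call $i$ *light* if $z_i\le\epsilon\sqrt{V_i}$. For a light item, $\delta_i=\sigma_iz_i\le(1-w_i)/2$, so $\sigma_i\le2u_i(1-u_i)$. Also, $p_iu_iV_i\le h$ and $1-u_i\le2(1-\sqrt{u_i})$. The light items therefore contribute at most
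$$2\epsilon h\sum_i\sqrt{V_i}\,(1-u_i)\le4\epsilon h\sum_i\big(\sqrt{V_i}-\sqrt{V_{i-1}}\big)=4\epsilon h(1-\sqrt h)\le\tfrac12\big(h-f(B,w)\big).$$
Every other item has $V_i\le\min\{1,z_i^2/\epsilon^2\}$, and so contributes at most $2p_i\phi_\epsilon(i,u)$. Rearranging proves the claim. ∎

**Proof of Lemma 3.** Take $\eta^0$ feasible in (3), supported on suboptimal solutions, and of cost at most $c^*+1/k$. By Lemma 1, its mass is at most $L/(2\Delta^2)+1/(k\Delta)$. For every item $e$, add mass $\mu=40/(\Delta k)$ to a solution that maximizes $p_A(e)$. The resulting $\eta$ satisfies the first two claims. By (2), it also satisfies
$$\sum_B\eta_BD_B(w,u)\ge\mu D_A(w,u)\qquad\text{for all }A\text{ and }u.\tag{17}$$
Let $u\in\Lambda_k$, with witness $A\not\equiv A^*$, and put $\lambda=2^{-k/20}$. We distinguish two cases.

First, suppose that $u_e\le1-\lambda$ for some $e\in A\setminus A^*$. Obtain $u'$ from $u$ by resetting the coordinates in $A^*$ to $w$ and adding $\lambda^2$ to coordinate $e$. Then
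$$f(A,u')\ge(1+\lambda^2)(f^*-5L\gamma)>f^*,$$
because $\lambda^2/\gamma=2^{k/40}>10L/\Delta\ge10L/f^*$. So $u'\in\Lambda$. The reset increases no $D_B(w,\cdot)$, and the change in coordinate $e$ increases it by at most $-\log(1-\lambda)\le2\lambda$. Hence
$$\sum_B\eta_BD_B(w,u)\ge1-2\lambda L/\Delta^2\ge1-1/k .$$

Second, suppose that $u_e>1-\lambda$ for all $e\in A\setminus A^*$. Consider the event that a play of $A$ has its first zero in $A\setminus A^*$. Under $w$, its probability is at least $f(A\cap A^*,w)-f(A,w)\ge\Delta$. Under $u$, it is at most $L\lambda$. By data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$,
$$D_A(w,u)\ge\Delta\log\frac1{L\lambda}-\log2\ge\frac{\Delta k}{40}=\frac1\mu .$$
The third claim now follows from (17). ∎
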